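# Wide stochastic networks: the exact price of the KL divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian limit of a wide stochastic network has been used to optimise PAC-Bayesian bounds. We ask whether width also changes the bound that holds. For a network with one hidden layer of $n$ nodes, trained on $m$ examples, the answer switches at $n\asymp m$. If $n\gg m$, the PAC-Bayes-kl inequality remains valid for all diagonal Gaussian posteriors, up to a vanishing error, when the KL divergence is multiplied by an explicit constant $\rho\le 2/3$. For ReLU, $\rho\approx0.482$, or $0.449$ if only the means are trained. This constant is optimal, and the worst-case generalisation gap in binary classification is asymptotically exactly $\operatorname{erf}\big(\tfrac12\sqrt{\rho\,\mathrm{KL}/m}\big)$. If instead $1\ll n\ll m$, ReLU networks attain the classical inequality along its whole curve.

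**Keywords:** Infinite width; PAC-Bayes; Sharp constants; Stochastic networks.

## 1 Introduction

Stochastic neural networks are among the few overparameterised models whose error can be certified without held-out data (Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021). The usual certificate is the PAC-Bayes-kl inequality (Langford and Seeger, 2001; Maurer, 2004). It bounds the true error $L_X$ through the empirical error $L_S$ on $m$ examples and the divergence $\mathrm{KL}$ between the trained and initial laws of the weights. Clerico et al. (2023) proved that the output of a shallow stochastic network becomes Gaussian as its width $n$ grows, provided that $\mathrm{KL}$ stays bounded. They used this to minimise the certificate directly.

In their work the width affects how the bound is optimised, while the bound itself is the one valid for any model. We ask whether a wide stochastic network can actually overfit as much as that bound allows. It cannot. When $n/m\to\infty$, we show that
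$$L_X\le \mathrm{kl}^{-1}\Big(L_S\,\Big|\,\rho\,\frac{\mathrm{KL}}m\Big)+o(1)\,,\qquad L_X\le L_S+\operatorname{erf}\Big(\frac12\sqrt{\rho\,\frac{\mathrm{KL}}m}\Big)+o(1)\,,$$
the second inequality being for two classes. The constant $\rho\le2/3$ depends only on the activation and on whether the variances are trained. It cannot be lowered in the first inequality, and the second is attained at every value of $\mathrm{KL}/m$. The condition on the width is of the right order: if $1\ll n\ll m$, the classical bound is exact for ReLU networks.

The gain arises because the error of a stochastic classifier depends on its output at one input at a time. Only a fraction $\rho$ of the output variance corresponds to directions that training can use to fit the sample. The remaining noise can be attributed to a broader posterior, which is cheaper. The main difficulty is that we assume no laziness. Once $\mathrm{KL}$ reaches $\sqrt n$, both the linearisation of Jacot et al. (2018) and the Gaussian limit can fail. We show that, up to $\mathrm{KL}=o(n)$, these failures can be described with a negligible number of nats.

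Such a gain is not available from the generic PAC-Bayesian theorem, where no convex comparator improves on $\mathrm{kl}$ beyond the logarithmic term (Foong et al., 2021; Hellström and Guedj, 2024). Kuzborskij et al. (2024) change the divergence, again for arbitrary models. Results tailored to a model leave at least a constant factor undetermined. This is the case for shallow networks near their initialisation (Magen and Shamir, 2023; Daniely and Granot, 2024) and for the tight margin bounds for halfspaces (Grønlund et al., 2020; Larsen and Schalburg, 2025).

Our argument also borrows several ideas. Rescaling the Gaussian posterior of a linear classifier goes back to Langford and Shawe-Taylor (2002). Our bound for linear classifiers removes the factor 2 from the argument of Bartlett and Mendelson (2002). Zhou et al. (2022) did this for Gaussian data, also through an envelope of the loss, whereas we treat arbitrary bounded data and use monotonicity. Khribch and Chérief-Abdellatif (2026) avoid the same factor for multiplier processes by convex ordering. Our two lower bounds use the classical device of erring on undersampled orthogonal inputs (see Grønlund et al., 2020) and the dirty-paper coding of Costa (1983).

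## 2 Stochastic networks

We study the model of Clerico et al. (2023), with the factor $1/\sqrt p$ absorbed in the input:
$$F(x)=\frac1{\sqrt n}\sum_{j=1}^nA_j\,\phi(W_j\cdot x)\,.$$
The input $x$ lies on the unit sphere of $\mathbb R^p$. The entries of $A_j\in\mathbb R^q$ and $W_j\in\mathbb R^p$ are independent normal variables, and the prediction is $\operatorname{argmax}_iF_i(x)$. The activation $\phi$ is non-constant, Lipschitz, and at bounded distance from a positively homogeneous function $\phi_\infty$. This covers ReLU, softplus, $\tanh$ and $\sin$.

Under the prior $\mathcal P$ all the variances are $1$, and the means $\tilde a_j,\tilde w_j$ are initialised with iid $\mathcal N(0,1)$ entries. We let $\mathcal G_1$ be the family of all diagonal Gaussian posteriors, and $\mathcal G_0$ the subfamily with unit variances.

For standard normals $g$ and $\xi$, set $\psi(z)=\mathbb E[\phi(z+\xi)]$ and
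$$\sigma^2=2\,\mathbb E[\phi(\sqrt2g)^2]-\mathbb E[\psi(g)^2]\,,\qquad\rho_0=\frac{\mathbb V[\psi(g)]+\mathbb E[\psi'(g)^2]}{\sigma^2}\,,\qquad\rho_1=\rho_0+\frac{\mathbb E[\psi''(g)^2]}{2\sigma^2}\,.$$
Here $\sigma^2$ is the limiting variance of an output node. Throughout, $(\mathcal G,\rho)$ stands for either $(\mathcal G_0,\rho_0)$ or $(\mathcal G_1,\rho_1)$.

**Lemma 1.** *We have $0<\rho_0\le\rho_1\le2/3$. For ReLU,*
$$\rho_0=\frac{4\pi+3\sqrt3-6}{10\pi-3\sqrt3}\approx0.4486\,,\qquad\rho_1=\frac{4\pi+\frac72\sqrt3-6}{10\pi-3\sqrt3}\approx0.4816\,.$$

*Proof.* If $\phi(\sqrt2\,\cdot)$ has orthonormal Hermite coefficients $c_l$, those of $\psi$ are $2^{-l/2}c_l$. Thus $\rho_0>0$, and
$$\sigma^2=\sum_{l\ge0}c_l^22^{-l}(2^{l+1}-1)\,,\qquad\sigma^2\rho_1=\sum_{l\ge1}c_l^22^{-l}\Big(1+\frac{l(l+1)}2\Big)\,.$$
The ratio of corresponding terms is at most $2/3$. For ReLU, $\mathbb E[\phi(\sqrt2g)^2]=1$, $\mathbb E[\psi]=1/\sqrt\pi$, $\mathbb E[\psi^2]=\frac13+\frac{\sqrt3}{2\pi}$, $\mathbb E[\psi'^2]=\frac13$ and $\mathbb E[\psi''^2]=\frac1{2\pi\sqrt3}$. ∎

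## 3 PAC-Bayesian framework

A *task* consists of an input law $\mathbb P_X$ and a labelling $f$ with values in $\{1,\dots,q\}$. The sample $S$ contains $m$ independent labelled inputs. We denote by $L_X(\mathcal Q)$ and $L_S(\mathcal Q)$ the expected true and empirical losses under a posterior $\mathcal Q$. For networks we always use the 01-loss.

Let $\mathrm{kl}(u\|v)$ be the relative entropy between Bernoulli laws, and $\mathrm{kl}^{-1}(u|c)=\sup\{v:\mathrm{kl}(u\|v)\le c\}$. The latter is jointly continuous and non-decreasing in both arguments.

**Proposition 2** (Langford and Seeger, 2001; Maurer, 2004). *Consider any hypothesis space, any loss with values in $[0,1]$, a prior $\mathcal P$ independent of $S$, and $m\ge8$. With probability at least $1-\delta$, every posterior satisfies*
$$L_X(\mathcal Q)\le\mathrm{kl}^{-1}\Big(L_S(\mathcal Q)\,\Big|\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt m/\delta)}m\Big)\,.$$

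We let $m\to\infty$ with $q$ and $\phi$ fixed, while $n$, $p$ and the task may vary with $m$. A sequence of tasks is *admissible* in either of two cases:

- $\mathbb P_X$ does not depend on the initialisation, and $p$ is arbitrary;
- $p=o(n)$, and the task may depend on the initialisation in any way.

The second case reflects the usual order of quantifiers: once the prior is fixed, a certificate must hold for every task.

## 4 PAC-Bayesian bounds for wide networks

### 4.1 Reduction to linear classifiers

Write each standard deviation as $\mathfrak s(\tau)$, where $\mathfrak s$ is the inverse of $s\mapsto\operatorname{sign}(s-1)\sqrt{s^2-1-2\log s}$. This function is smooth, with $\mathfrak s(0)=1$ and $\mathfrak s'(0)=1/\sqrt2$. It is 1-Lipschitz, because $s^2-1-2\log s\le(s-1/s)^2$. A posterior $\mathcal Q_\Delta$ is then described by a vector $\Delta$, listing the displacements of the means and the values $\tau$, and
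$$\mathrm{KL}(\mathcal Q_\Delta\|\mathcal P)=\tfrac12\|\Delta\|^2\,.$$
For $\mathcal G_0$ we delete the coordinates of the standard deviations.

Given a function $b$ with values in $\mathbb R^q$ and matrices $D(x)$, let $L^b_X(\Delta)$ and $L^b_S(\Delta)$ be the errors of the linear stochastic classifier with output $b(x)+D(x)\Delta+\sigma Z$, where $Z\sim\mathcal N(0,\mathrm{Id})$.

**Proposition 3 (Reduction).** *Let $m=o(n)$ and let the tasks be admissible. Fix $k,\varepsilon>0$ and $\rho'>\rho$. There are matrices with $D(x)D(x)^\top\preceq\rho'\sigma^2\,\mathrm{Id}$ and a set $\mathcal B$ of functions with $\log|\mathcal B|=o(m)$, both chosen without looking at $S$, for which the following holds with probability tending to one. For each $\Delta$ with $\|\Delta\|^2\le2km$, some probability $\mu$ on $\mathcal B$ satisfies*
$$\big|L_X(\mathcal Q_\Delta)-\mathbb E_{b\sim\mu}[L^b_X(\Delta)]\big|\le\varepsilon\,,\qquad\big|L_S(\mathcal Q_\Delta)-\mathbb E_{b\sim\mu}[L^b_S(\Delta)]\big|\le\varepsilon\,.$$

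*Sketch of proof.* We split the output into a linear term, a Gaussian noise and a random remainder. The remainder can be large, but it lies in a class of Gaussian complexity $o(m)$, and Sudakov's inequality turns this into a cover of size $e^{o(m)}$. The full proof is in Appendix A. ∎

The offsets $b$ account for real effects. At a cost $\mathrm{KL}\asymp\sqrt n$, one ReLU node can receive an outer mean and an inner mean of size $n^{1/4}$, which adds a nonlinear term of order one to the output. Enlarging its inner standard deviation instead adds a non-Gaussian noise of order one.

### 4.2 The gap of a linear classifier

Let $\Phi$ be the standard normal distribution function. We write $P$ for the expectation and $P_m$ for the average over $m$ independent draws.

**Proposition 4.** *Let $(b,\gamma)$ be a random element of $\mathbb R\times\mathbb R^N$ with $\|\gamma\|\le1$. For all $t>0$ and $m\ge1$,*
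$$\mathbb E\sup_{\|\theta\|\le t\sqrt m}(P-P_m)\,\Phi(b+\gamma\cdot\theta)\le2\Phi(t/2)-1+\frac1{2\sqrt m}\,.$$

*Proof.* The function $T(t)=2\Phi(t/2)-1=\max_u\{\Phi(u+t)-\Phi(u)\}$ is concave on $[0,\infty)$. With $\lambda=T'(t)$ and $c=T(t)-\lambda t\ge0$, we get $\Phi(u)-\Phi(u')\le c+\lambda(u-u')_+$. Hence
$$h(u)=\inf_{u'}\{\Phi(u')+\lambda(u-u')_+\}-\tfrac12$$
is non-decreasing and $\lambda$-Lipschitz, with $|h|\le\frac12$ and $h\le\Phi-\frac12\le h+c$. So replacing $\Phi$ by $h$ costs at most $c$.

By approximation, we may assume that $(b,\gamma)$ takes finitely many values $(b_i,\gamma_i)$, with probabilities $p_i$. Draw a Poisson$(m)$ number $N'$ of points instead of $m$, still dividing their sum by $m$. This costs at most $\mathbb E|N'-m|/(2m)\le1/(2\sqrt m)$. The counts $N_i$ are now independent, and it remains to bound
$$\frac1m\,\mathbb E\sup_\theta\sum_i\epsilon_i\,h(b_i+\gamma_i\cdot\theta)\,,\qquad\epsilon_i=mp_i-N_i\,.$$

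We claim that, for a centred variable $\epsilon$ and bounded functions $B$ and $u$,
$$\mathbb E\sup_\theta\{B(\theta)+\epsilon\,h(u(\theta))\}\le\mathbb E\sup_\theta\{B(\theta)+\lambda\epsilon\,u(\theta)\}\,.\tag{1}$$
The argument adapts that of Ledoux and Talagrand (1991), with monotonicity in place of symmetry. A centred law is a mixture of centred laws on at most two points. So suppose that $\epsilon$ takes the values $\epsilon_+>0>\epsilon_-$ with probabilities $p_\pm$. The left side of (1) equals
$$\sup_{\theta,\theta'}\big\{p_+B(\theta)+p_-B(\theta')+p_+\epsilon_+\big(h(u(\theta))-h(u(\theta'))\big)\big\}\,.$$
If $u(\theta)\ge u(\theta')$, the Lipschitz property bounds this expression by the right side of (1). Otherwise it is at most $\sup B$, which is also at most the right side.

Applying (1) to each $i$ in turn leaves $\lambda tm^{-1/2}\,\mathbb E\|\sum_i\epsilon_i\gamma_i\|\le\lambda t$. Since $c+\lambda t=T(t)$, the result follows. ∎

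### 4.3 The discounted bounds

**Proposition 5 (Wide networks).** *Let $m=o(n)$, let the tasks be admissible, and fix $\varepsilon>0$. With probability tending to one over the initialisation and the sample, every $\mathcal Q\in\mathcal G$ satisfies*
$$L_X(\mathcal Q)\le\mathrm{kl}^{-1}\Big(L_S(\mathcal Q)\,\Big|\,\frac{\rho\,\mathrm{KL}(\mathcal Q\|\mathcal P)}m\Big)+\varepsilon\tag{2}$$
*and, if $q=2$,*
$$L_X(\mathcal Q)\le L_S(\mathcal Q)+\operatorname{erf}\Big(\frac12\sqrt{\frac{\rho\,\mathrm{KL}(\mathcal Q\|\mathcal P)}m}\Big)+\varepsilon\,.\tag{3}$$

*Proof.* Choose $k$ so that both right sides exceed $1$ when $\mathrm{KL}>km$. We apply Proposition 3 with $\rho'$ close to $\rho$ and a tolerance much smaller than $\varepsilon$.

For (2), consider the hypotheses $(b,\Theta)$, with prior $\mathrm{Unif}(\mathcal B)\otimes\mathcal N(0,\mathrm{Id}/\rho')$. Define the loss of $(b,\Theta)$ at $x$ as the probability that $b(x)+D(x)\Theta+Z_x$ misclassifies $x$, where
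$$Z_x\sim\mathcal N\big(0,\ \sigma^2\mathrm{Id}-D(x)D(x)^\top/\rho'\big)\,.$$
Under the posterior $\mu\otimes\mathcal N(\Delta,\mathrm{Id}/\rho')$, the total noise at each $x$ has covariance $\sigma^2\mathrm{Id}$. Its expected losses are therefore $\mathbb E_\mu[L_X^b(\Delta)]$ and $\mathbb E_\mu[L_S^b(\Delta)]$. Its divergence from the prior is at most $\log|\mathcal B|+\rho'\|\Delta\|^2/2$. Proposition 2 with $\delta=1/m$, and the uniform continuity of $\mathrm{kl}^{-1}$ on compact sets, give (2).

For (3), let $\mathbf d(x)\in\mathbb R^2$ have entry $-1/(\sigma\sqrt2)$ at the correct label and $1/(\sigma\sqrt2)$ at the other. The linear classifier errs with probability $\Phi(\mathbf d\cdot b+\gamma\cdot\Delta)$, where $\gamma=D^\top\mathbf d$ has $\|\gamma\|^2\le\rho'$. By Proposition 4 with $t=\sqrt{2\rho'k'}$, its largest gap over $\|\Delta\|^2\le2k'm$ has mean at most $\operatorname{erf}(\frac12\sqrt{\rho'k'})+o(1)$. By McDiarmid's inequality, this gap exceeds its mean by $\eta$ with probability at most $e^{-2m\eta^2}$. We conclude with a union bound over $\mathcal B$ and a fine finite grid of values $k'\le k$, and then average over $\mu$. ∎

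## 5 Lower bounds

Call a triple $(u,v,k)$ *attainable* in $\mathcal G$ if, for every $\varepsilon>0$, there are binary tasks with $p=O(m)$ such that the following holds for all large $m$. With probability at least $1-\varepsilon$, some $\mathcal Q\in\mathcal G$ has
$$L_S(\mathcal Q)\le u+\varepsilon\,,\qquad L_X(\mathcal Q)\ge v-\varepsilon\,,\qquad\mathrm{KL}(\mathcal Q\|\mathcal P)\le(k+\varepsilon)m\,.$$
Attainable triples form a closed set. The tasks may depend on the initialisation, and they are admissible when $m=o(n)$.

**Proposition 6 (Sharpness).** *Let $m=o(n)$.*

*(a) For every $k>0$, some attainable triple $(u,v,k)$ has $v-u=\operatorname{erf}(\frac12\sqrt{\rho k})$.*

*(b) For every $\vartheta\in[0,1)$, there are attainable triples with $v\to0$, $u/v\to\vartheta$ and $\mathrm{kl}(u\|v)/k\to\rho$.*

*Sketch of proof.* We take orthogonal inputs with nearly equal initial margins, and push the undersampled ones towards the wrong label. See Appendix A.5. ∎

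Thus (3) is exact at every budget, and the constant in (2) cannot be lowered even for networks with small error.

**Proposition 7 (Narrow networks).** *Let $\phi=\mathrm{ReLU}$, $n\to\infty$ and $n=o(m)$. For all $0\le u<v<1$, the triple $(u,v,\mathrm{kl}(u\|v))$ is attainable in $\mathcal G_0$, with tasks that do not depend on the initialisation.*

*Sketch of proof.* At a negligible cost $O(n)$, finitely many nodes can be made to dominate the output and act as a random codebook of error patterns. For each small group of examples, we switch on a node whose pattern makes unusually few errors there. Among such nodes we choose one that the initialisation has already brought halfway to its threshold, which makes the cost exact. See Appendix A.6. ∎

Propositions 2, 5, 6 and 7 together give the following.

**Corollary 8.** *For ReLU networks of diverging width, the largest gap $v-u$ among attainable triples $(u,v,k)$ is*
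$$\operatorname{erf}\big(\tfrac12\sqrt{\rho k}\big)\quad\text{if }n/m\to\infty\,,\qquad\quad\max\{v-u:\mathrm{kl}(u\|v)\le k\}\quad\text{if }n/m\to0\,.$$

For small $k$ these behave as $\sqrt{\rho k/\pi}$ and $\sqrt{k/2}$. When only the means are trained, a wide network can thus spend $\pi/(2\rho_0)\approx3.5$ times more divergence for the same worst-case gap.

## 6 Conclusions and perspectives

We have determined how much a shallow stochastic network can overfit at a given divergence, on both sides of $n\asymp m$. To convey the size of the effect, take the binary MNIST values of Clerico et al. (2023): a loss of $.0676$ and a penalty of $.0492$. Multiplying the penalty by $\rho_0$ lowers the bound from $.174$ to $.133$. This is only an illustration, since our results are asymptotic and their network has $n<m$. Error terms small enough to give certificates at practical widths remain to be found.

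We have not treated proportional widths or deeper networks. In the wide regime, we know the boundary of the attainable set at the largest gap and in the limit of small errors, but not in between.

## Appendix A. Omitted proofs

The letter $C$ denotes constants depending only on $\phi$, $q$ and $k$, and $\odot$ is the entrywise product. The variance of a vector is the trace of its covariance. We assume $m=o(n)$ except in A.6.

We use the following standard facts. The first four can be found in Vershynin (2018), and the last is due to Ranga Rao (1962).

- *Sudakov–Fernique.* Of two centred Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.
- *Sudakov.* If $N$ centred jointly Gaussian variables are at mutual $L^2$ distance at least $a$, their expected maximum is at least $a\sqrt{\log N}/C$.
- *Concentration.* An $L$-Lipschitz function of a standard Gaussian vector is within $CL$ of its mean in $L^4$.
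- *Uniform laws.* Take $n$ iid vectors of dimension $o(n)$, with iid entries from a fixed subgaussian law. Their empirical covariance converges in operator norm, and their empirical measure converges uniformly over half-spaces, in probability.
- *Convex sets.* Weak convergence in $\mathbb R^q$ to a non-degenerate Gaussian is uniform over measurable convex sets.

### A.1 Typical inputs

Let $z_j=z_j(x)=\tilde w_j\cdot x$. Given $\eta_n\to0$, call $x$ *typical* if the empirical law of $(\tilde a_j,z_j)_{j\le n}$ is within $\eta_n$ of $\mathcal N(0,\mathrm{Id}_{q+1})$ in the 2-Wasserstein distance.

**Lemma 9.** *For admissible tasks and some $\eta_n\to0$, with probability tending to one the atypical inputs have $\mathbb P_X$-mass at most $\eta_n$, and $\sum_j\|\tilde a_j\|^8\le Cn$. If $p=o(n)$, with probability tending to one every input is typical.*

*Proof.* The moment bound is the law of large numbers. For fixed $x$, the Wasserstein distance tends to zero in probability, and its law depends on neither $x$ nor $p$. Fubini's theorem and Markov's inequality then settle the first admissible case.

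If $p=o(n)$, apply the uniform laws to the vectors $(\tilde a_j,\tilde w_j)$. Along any sequence of inputs they give convergence of second moments and, by Cramér–Wold, weak convergence. Together these are Wasserstein convergence. ∎

We work on this event until the end of A.5, and all estimates are uniform over typical inputs. Averages over $j$ of continuous functions of $(\tilde a_j,z_j)$ with at most quadratic growth converge to their Gaussian expectations. In particular, $\kappa_j(x)=1+\|\tilde a_j\|^2+z_j^2$ satisfies
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{x\text{ typical}}\frac1n\sum_j(\kappa_j-T)_+=0\,.\tag{4}$$
Consequently $\sum_{j\in J}\kappa_j=o(n)$ whenever $|J|=o(n)$.

### A.2 Decomposition of the output

Let $\Delta_j=(\alpha_j,\beta_j,\omega_j,\tau_j)$ collect the coordinates of node $j$. The first two refer to the mean and standard deviation of $A_j$, and the last two to those of $W_j$. Put
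$$t_j=\|\Delta_j\|\,,\qquad\nu_j=\mathfrak s(\tau_j)-1\,,\qquad\varsigma_j=\|x+\nu_j\odot x\|\,,$$
so that $|\varsigma_j-1|\le\|\nu_j\|\le t_j$. For each $x$, the output has the law of $n^{-1/2}\sum_jX_j$, where
$$X_j=A_j\phi(Y_j)\,,\qquad A_j=\tilde a_j+\alpha_j+\mathfrak s(\beta_j)\odot\zeta_j\,,\qquad Y_j=z_j+\omega_j\cdot x+\varsigma_j\xi_j\,.$$
Here $\zeta_j\in\mathbb R^q$ and $\xi_j\in\mathbb R$ are independent standard normals. The errors depend only on these marginal laws, so we may use the same $(\zeta_j,\xi_j)$ for all inputs.

**Lemma 10.** *Consider a sequence of typical inputs, of vectors with $\|\Delta\|^2=o(n)$, and of sets with $|J|=o(n)$. Assume that $\varsigma_j\le2$ and $\|\beta_j\|\le1$ for $j\notin J$. Then $n^{-1/2}\sum_{j\notin J}(X_j-\mathbb EX_j)\to\mathcal N(0,\sigma^2\mathrm{Id})$ in distribution.*

*Proof.* Let $\tilde X_j$ be the value of $X_j$ at $\Delta=0$. Its covariance is
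$$\mathbb E[\phi(z_j+\xi)^2]\,\mathrm{Id}+\mathbb V[\phi(z_j+\xi)]\,\tilde a_j\tilde a_j^\top\,,$$
whose average over $j\notin J$ tends to $\sigma^2\mathrm{Id}$. Its third absolute moment is at most $C\kappa_j^{3/2}$, and $\max_j\kappa_j=o(n)$. Lyapunov's theorem gives the claim for $\tilde X_j$.

Next, we have
$$X_j-\tilde X_j=\alpha_j\phi(Y_j)+(\mathfrak s(\beta_j)-1)\odot\zeta_j\,\phi(Y_j)+(\tilde a_j+\zeta_j)\big(\phi(Y_j)-\phi(z_j+\xi_j)\big)\,.$$
For $j\notin J$, both $\phi(Y_j)$ and $\phi(z_j+\xi_j)$ have variance at most $C$. Their difference has second moment at most $Ct_j^2$, and $\mathbb E[\phi(Y_j)^2]\le C(\kappa_j+t_j^2)$. So $X_j-\tilde X_j$ has variance at most $C(t_j^2+\kappa_j\min(t_j^2,1))$. By (4), these variances sum to $o(n)$. ∎

We now expand the mean $M(x)$ of the output around its initial value $\tilde M(x)$. Let $\Psi(z,\varsigma)=\mathbb E[\phi(z+\varsigma\xi)]$, for which $\partial_\varsigma\Psi(z,1)=\psi''(z)$. Define
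$$\Psi_j=\Psi(z_j+\omega_j\cdot x,\varsigma_j)\,,\qquad\bar\psi=\frac1n\sum_j\psi(z_j)\,,\qquad\ell_j=\psi'(z_j)\,\omega_j\cdot x+\tfrac1{\sqrt2}\psi''(z_j)\,\tau_j\cdot(x\odot x)\,.$$
Then
$$M=\tilde M+D\Delta+\frac{\bar\psi}{\sqrt n}\sum_j\alpha_j+R_1+R_2\,,\tag{5}$$
where
$$D\Delta=\frac1{\sqrt n}\sum_j\big[\alpha_j(\psi(z_j)-\bar\psi)+\tilde a_j\ell_j\big]\,,$$
$$R_1=\frac1{\sqrt n}\sum_j\alpha_j[\Psi_j-\psi(z_j)]\,,\qquad R_2=\frac1{\sqrt n}\sum_j\tilde a_j[\Psi_j-\psi(z_j)-\ell_j]\,.$$
Since $\|x\odot x\|\le1$, on typical inputs we have
$$DD^\top=\frac1n\sum_j\Big[(\psi(z_j)-\bar\psi)^2\,\mathrm{Id}+\big(\psi'(z_j)^2+\tfrac12\psi''(z_j)^2\|x\odot x\|^2\big)\tilde a_j\tilde a_j^\top\Big]\preceq(\rho+o(1))\,\sigma^2\,\mathrm{Id}\,.\tag{6}$$
The term in $\psi''$ is absent for $\mathcal G_0$.

Now let $\|\Delta\|^2\le2km$ and $J=\{j:t_j>1\}$, so that $|J|\le2km$. Let $\hat Y_j=z_j+\omega_j\cdot x+\|\nu_j\odot x\|\,\xi_j$, and define
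$$N_1=\frac1{\sqrt n}\sum_{j\in J}A_j[\phi(\hat Y_j)-\phi(z_j)]\,,\qquad N_2=\frac1{\sqrt n}\sum_{j\in J}(\mathfrak s(\beta_j)-1)\odot\zeta_j\,\phi(z_j)\,.$$
For $j\in J$, what remains of $X_j$ is $A_j[\phi(Y_j)-\phi(\hat Y_j)]+(\tilde a_j+\alpha_j+\zeta_j)\phi(z_j)$. As $|Y_j-\hat Y_j|\le|\xi_j|$, its variance is at most $C(\kappa_j+t_j^2)$, which sums over $J$ to $o(n)$.

Thus, up to a term vanishing in $L^2$, the output is $M+N_1-\mathbb EN_1+N_2$ plus the sum in Lemma 10. That sum is independent of the nodes in $J$. Let $\mathcal E_x(y)$ be the probability that $y+\sigma Z$ misclassifies $x$, which is a Lipschitz function of $y$. Since the decision regions are convex, the network errs at $x$ with probability
$$\mathbb E\Big[\mathcal E_x\Big(\tilde M+D\Delta+\frac{\bar\psi}{\sqrt n}\sum_j\alpha_j+R_\Delta\Big)\Big]+o(1)\,,\qquad R_\Delta=R_1+R_2+N_1-\mathbb EN_1+N_2\,.\tag{7}$$
This holds uniformly over $\Delta$ and typical $x$, because Lemma 10 applies along every sequence. On atypical inputs we set $D$ and all the remainders to zero.

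### A.3 Complexity of the remainder

For a class $\mathcal R$ of real functions and iid standard normals $g_h$, let
$$\mathbb G(\mathcal R)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{R\in\mathcal R}\Big|\sum_hg_hR(x_h)\Big|\,.$$

**Lemma 11.** *For each $\eta>0$ there is a class $\mathcal R$, depending only on the initialisation, with $\mathbb G(\mathcal R)=o(m)$ and the following property. For each $\Delta$ with $\|\Delta\|^2\le2km$, all the coordinates of $R_\Delta$ lie in $\mathcal R$ with probability at least $1-\eta$.*

*Proof.* Since $\mathbb G$ is subadditive, we can treat each term of $R_\Delta$ separately. Atypical points contribute nothing and adding points increases the expectation, so we fix typical $x_1,\dots,x_m$. Let $\bar\kappa_j=\frac1m\sum_h\kappa_j(x_h)$.

*Step 1: one node.* Say that a function $\chi_h$ of $y=(\omega,\nu)\in\mathbb R^{2p}$ is *$L$-Lipschitz along $x_h$* if
$$|\chi_h(y)-\chi_h(y')|^2\le L^2\big[((\omega-\omega')\cdot x_h)^2+\|(\nu-\nu')\odot x_h\|^2\big]\,.$$
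Suppose that this holds on the ball of radius $s$, and that $\chi_h(0)=0$. Let
$$V(s)=m^{-1/2}\sup_{\|y\|\le s}\Big|\sum_hg_h\chi_h(y)\Big|\,.$$
We compare with the linear process $L\sum_h[g_h\,\omega\cdot x_h+g_h'\cdot(\nu\odot x_h)]$, where the $g_h'$ are independent standard Gaussian vectors. Sudakov–Fernique and concentration give
$$\mathbb EV(s)\le3Ls\,,\qquad\|V(s)-\mathbb EV(s)\|_{L^4}\le C\sup_{\|y\|\le s}\Big(\frac1m\sum_h\chi_h(y)^2\Big)^{1/2}\,.\tag{8}$$

*Step 2: summing over nodes.* Let $V_j(s)\ge0$ be random variables indexed by $s\in2^{\mathbb Z}\cup\{0\}$, with $V_j(0)=0$. Assume that
$$\|(V_j(s)-Cs)_+\|_{L^4}\le Cu_j\min(s,b_j)\,,\qquad\sum_ju_j^4b_j^2\le Cn\,.$$
We claim that, for $r^2\le n$,
$$\mathbb E\sup_{\|c\|\le r,\ \|s\|\le2r}\sqrt{\frac mn}\sum_j|c_j|\,V_j(s_j)\le C\sqrt m\,r\,(r^2/n)^{1/4}\,.\tag{9}$$
Indeed, put $\Lambda=(n/r^2)^{1/4}\geq1$ and $U_j=\sup_s(V_j(s)-Cs-\Lambda s)_+$. Since $(a-b)_+^2\le a_+^4/b^2$ for $b>0$, we have
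$$\mathbb E[U_j^2]\le Cu_j^4\sum_{s\in2^{\mathbb Z}}\frac{\min(s,b_j)^4}{\Lambda^2s^2}\le\frac{Cu_j^4b_j^2}{\Lambda^2}\,.$$
Moreover $\sum_j|c_j|V_j(s_j)\le2(C+\Lambda)r^2+r\|U\|$, which proves (9).

We take $r^2=Cm^{3/4}n^{1/4}/\eta$. The right side of (9) is then $O(m(m/n)^{1/16})=o(m)$.

*Step 3: the terms $R_1$, $\mathbb EN_1$ and $N_1$.* In $N_1$, split $J$ by the sign of $\xi_j$ and absorb $|\xi_j|$ into $\nu_j$. Each coordinate of the resulting terms has the form $n^{-1/2}\sum_jc_j\,\chi(z_j,y_j,x)$, where $\chi$ is one of
$$\Psi(z+\omega\cdot x,\|x+\nu\odot x\|)-\psi(z)\,,\qquad\Psi(z+\omega\cdot x,\|\nu\odot x\|)-\phi(z)\,,\qquad\phi(z+\omega\cdot x\pm\|\nu\odot x\|)-\phi(z)\,.$$
By Hölder's inequality and Lemma 9, $\sum_{j\in J}\|\tilde a_j\|^2\le Cm^{3/4}n^{1/4}$. So $\|c\|^2$ and $\sum_j\|y_j\|^2$ have means at most $Cm^{3/4}n^{1/4}$. By Markov's inequality they are all at most $r^2$, with probability at least $1-\eta/2$. We take the classes defined by these two constraints.

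Let $\chi_\infty$ be $\mathbb E[\phi_\infty(\omega\cdot x+\|\nu\odot x\|\xi)]$ in the first two cases, and $\phi_\infty(\omega\cdot x\pm\|\nu\odot x\|)$ in the last. Both $\chi$ and $\chi_\infty$ vanish at $y=0$ and are $C$-Lipschitz along $x$. Also, $|\chi-\chi_\infty|\le C(1+|z|)$.

The function $\chi_\infty$ is positively homogeneous in $y$ and does not depend on $j$. By (8) with $s=1$, it contributes at most $Cr^2\sqrt{m/n}$, which is within the right side of (9). For $\chi-\chi_\infty$, (8) gives the hypothesis of Step 2 with $u_j=1$ and $b_j^2=\bar\kappa_j$. We round each $\|y_j\|$ up to a power of two and apply (9).

*Step 4: the term $R_2$.* As a function of $(\omega_j,\tau_j)$, the quantity $\Psi_j-\psi(z_j)-\ell_j$ vanishes at $0$ and is $C$-Lipschitz along $x$. On a ball of radius $s\le\frac12$ we have $\varsigma_j\in[\frac12,\frac32]$, where $\Psi$ has bounded second derivatives. There, the derivative of this quantity in $\omega_j\cdot x$ is $O(s)$, and its derivative in $\tau_{ji}$ is $O(s)x_i^2$. Hence it is $C\min(s,1)$-Lipschitz along $x$ on the ball of radius $s$, for every $s$.

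Let $V(s)$ be the corresponding supremum, and set $V_j(s)=\|\tilde a_j\|V(s)/s$. By (8), $\|V_j(s)\|_{L^4}\le C\|\tilde a_j\|\min(s,1)$. We apply (9) with $u_j=\|\tilde a_j\|$, $b_j=1$, and $c_j=s_j$ equal to $t_j$ rounded up to a power of two.

*Step 5: the term $N_2$.* With probability at least $1-\eta/2$, its coordinates have the form $n^{-1/2}\sum_{j\in J}c_j\phi(z_j)$, with $\|c\|^2\le Cm/\eta$ and $|J|\le2km$. Let $H_j=m^{-1/2}\sum_hg_h\phi(z_j(x_h))$, a centred Gaussian of variance at most $C\bar\kappa_j$. By Cauchy–Schwarz, for every $T$ this class contributes at most
$$\frac{Cm}{\sqrt\eta}\Big(\frac{2kmT}n+\frac1n\sum_j\mathbb E[(H_j^2-T)_+]\Big)^{1/2}\,.$$
By convexity, the $\bar\kappa_j$ inherit (4). Letting $n\to\infty$ and then $T\to\infty$ shows that the contribution is $o(m)$. ∎

### A.4 Proof of Proposition 3

Take $\mathcal R$ from Lemma 11. Let $d_X(R,R')$ and $d_S(R,R')$ be the averages of $\min(|R-R'|,1)$ under $\mathbb P_X$ and over $S$. Let $\mathcal R_0$ be a maximal $\eta$-separated subset of $\mathcal R$ for $d_X$.

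We first show that $\log|\mathcal R_0|=o(m)$. Otherwise, for some $0<c\le\eta^2/8$ and infinitely many $m$, we can pick $\lceil e^{cm}\rceil$ elements of $\mathcal R_0$. By Hoeffding's inequality, a given pair has $d_S<\eta/2$ with probability at most $e^{-m\eta^2/2}$. So on some sample all the pairs are at Euclidean distance at least $\eta\sqrt m/2$. Sudakov's inequality gives $\mathbb G(\mathcal R)\ge\eta\sqrt c\,m/C$, a contradiction.

Next, symmetrisation and contraction give
$$\mathbb E\sup_{R,R'\in\mathcal R}|d_S(R,R')-d_X(R,R')|\le C\,\mathbb G(\mathcal R)/m\to0\,.$$
Thus, with probability tending to one, each $R\in\mathcal R$ is within $2\eta$ of its $d_X$-nearest point of $\mathcal R_0$ in both distances.

Let $\mathcal B$ consist of the functions $\tilde M+\bar\psi\,a+R$. Here $R\in\mathcal R_0^q$, and $a$ ranges over a minimal $\eta$-net of the ball of radius $\sqrt{2km}$ in $\mathbb R^q$. Then $\log|\mathcal B|=o(m)$. Given $\Delta$, round $n^{-1/2}\sum_j\alpha_j$ to the net and $R_\Delta$ to $\mathcal R_0^q$, choosing arbitrarily if $R_\Delta\notin\mathcal R^q$. Let $\mu$ be the law of the resulting element of $\mathcal B$.

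We have $|\mathcal E_x(y)-\mathcal E_x(y')|\le C\sum_i\min(|y_i-y_i'|,1)$, and $|\bar\psi|\le C$ on typical inputs. Atypical inputs have vanishing mass under $\mathbb P_X$ and, in probability, in $S$. By (7), both errors are therefore approximated within $C\eta+o(1)$. Together with (6), this proves the claim for $\eta$ small. ∎

### A.5 Proof of Proposition 6

Fix $r>0$, an integer $l\ge0$, and reals $h_0<h_1$. Let $P$ and $P'$ be the probabilities that a Poisson$(r)$ variable is at most $l$ and at most $l-1$. We first show that the following triple is attainable:
$$u=(1-P')\Phi(h_0)+P'\Phi(h_1)\,,\qquad v=(1-P)\Phi(h_0)+P\Phi(h_1)\,,\qquad k=\frac{P(1-P)(h_1-h_0)^2}{2r\rho}\,.\tag{10}$$

*The task.* All the labels are $1$. Let $\mathbf d=(-1,1)/(\sigma\sqrt2)$ and $\bar h=(1-P)h_0+Ph_1$, and let $(e_i)$ be the canonical basis of $\mathbb R^p$. Given $(\tilde a_j)$, the variables $\mathbf d\cdot\tilde M(e_i)$ are iid. By Lyapunov's theorem they are asymptotically normal, with variance $\mathbb V[\psi(g)]/\sigma^2>0$, around a mean that is bounded in probability.

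Fix $\eta>0$, and take $p=Km$ for a large integer $K$. With probability at least $1-\varepsilon/2$, there is a set $I$ of $\lceil m/r\rceil$ indices with $|\mathbf d\cdot\tilde M(e_i)-\bar h|\le\eta$. Let $\mathbb P_X$ be uniform on $\{e_i:i\in I\}$. Since $p=o(n)$, we may assume that all inputs are typical.

*The posterior.* Let $m_i$ be the number of occurrences of $e_i$ in $S$. For $i\in I$, set $\theta_i=h_1-\bar h$ if $m_i\le l$, and $\theta_i=h_0-\bar h$ otherwise. With $\gamma_i=D(e_i)^\top\mathbf d$, take
$$\Delta=\rho^{-1}\sum_{i\in I}\theta_i\gamma_i\,.$$

The Gram matrix of $(\gamma_i)_{i\le p}$ is the sum of two parts. The first is $\sigma^{-2}$ times the empirical covariance of the $n$ vectors $(\psi(\tilde w_{ji}))_{i\le p}$. The second is diagonal, and by typicality its entries tend uniformly to $\rho-\mathbb V[\psi(g)]/\sigma^2$. So the submatrix $\Gamma$ indexed by $I$ satisfies $\|\Gamma-\rho\,\mathrm{Id}\|_{\mathrm{op}}\to0$ in probability.

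By Poisson approximation and the Efron–Stein inequality, the indices with $m_i\le l$ form a fraction $P+o(1)$ of $I$ and carry a fraction $P'+o(1)$ of $S$, in probability. Hence
$$\mathrm{KL}=\frac{\theta^\top\Gamma\theta}{2\rho^2}=(k+o(1))\,m\,.$$

*The errors.* We have $\sum_j\alpha_j=0$ and $\beta_j=0$. The only inner coordinates that matter at $e_i$ are $\omega_{ji}$ and $\tau_{ji}$, and both are $O(\|\tilde a_j\|/\sqrt n)$. Therefore $R_1(e_i)=O(\sqrt{m/n})$ and $R_2(e_i)=O(n^{-1/2})$, and Lemma 10 applies with $J=\emptyset$. By (5), the network errs at $e_i$ with probability
$$\Phi\big(\mathbf d\cdot\tilde M(e_i)+(\Gamma\theta)_i/\rho\big)+o(1)\,.$$
In probability, $\|\Gamma\theta/\rho-\theta\|^2=o(m)$ and $\sum_im_i^2=O(m)$. By Cauchy–Schwarz, replacing $(\Gamma\theta)_i/\rho$ by $\theta_i$ changes both errors by $o(1)$. They are thus within $\eta+o(1)$ of $u$ and $v$, so the triple (10) is attainable.

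*Proof of (a).* Given a budget $k$, take $l=0$ and $h_1=-h_0=\sqrt{\rho k/2}$, and let $r\to0$. The triples (10) converge to $(\Phi(h_0),\Phi(h_1),k)$, whose gap is $\operatorname{erf}(\frac12\sqrt{\rho k})$.

*Proof of (b).* Take $l=\lfloor\vartheta r\rfloor$ and let $r\to\infty$. With $H=\vartheta\log\vartheta-\vartheta+1$, Stirling's formula gives $\log(1/P)\sim rH$. Below $l$ the Poisson weights decay geometrically, with ratio at most $\vartheta$. Since $rP'/P$ is the Poisson mean conditioned on being at most $l$, we get $P'/P\to\vartheta$.

Choose $h_0=-\sqrt{2\log(1/P)}$ and $h_1=r^{1/4}$, so that $\Phi(h_0)=o(P)$ and $\Phi(h_1)\to1$. Then $v\sim P$ and $u/v\to\vartheta$, whence $\mathrm{kl}(u\|v)\sim PH$. On the other hand, (10) gives $k\sim PH/\rho$. ∎

### A.6 Proof of Proposition 7

By closedness, it suffices to treat any $k>\mathrm{kl}(u\|v)$. Pick $\eta>0$ with $(1-4\eta)k>(1+\eta)\,\mathrm{kl}(u\|v)$. We will take $r$ large, then $\lambda>0$ small, and finally $m\to\infty$. Set
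$$t=\sqrt{2rk}\,,\qquad N=\lfloor e^{(1-2\eta)t^2}\rfloor\,,\qquad\Theta=2(1-\eta)t\,,\qquad G=\lceil m/r\rceil\,.$$

*The task.* Let $p=G+2^N$, and index the canonical basis as $e_i$, for $i\le G$, and $e'_T$, for $T\in\{0,1\}^N$. An input is
$$x=\sqrt{1-\lambda^2}\,e_i+\lambda e'_T\,.$$
Its *group* $i$ is uniform, and its *tag* $T$ is independent of $i$, with iid Bernoulli$(v)$ entries. All the labels are $1$.

Let $m_i$ be the number of examples in group $i$. Call the group *served* if $|m_i-r|\le\eta r$ and some node $j\le N$ satisfies two conditions: $\tilde w_j\cdot e_i\ge t$, and at most $\lceil um_i\rceil$ examples of the group have $T_j=1$. Let $j(i)$ be the first such node.

A Binomial$(a,v)$ variable equals $b$ with probability at least $e^{-a\,\mathrm{kl}(b/a\|v)}/(a+1)$. For large $r$ and $m_i$ in the stated range, we have $u\le\lceil um_i\rceil/m_i\le v$. Given such an $m_i$, the nodes therefore qualify independently, each with probability at least
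$$\exp\big(-rk-(1+\eta)\,r\,\mathrm{kl}(u\|v)-o(r)\big)\,.$$
By the choice of $\eta$, this quantity multiplied by $N$ diverges with $r$. Hence a group is served with probability tending to one as $r\to\infty$, for large $m$.

*The posterior.* We keep unit variances and change the means as follows.

1. For each served group $i$, add $t$ to the mean of $W_{j(i)}\cdot e_i$.
2. For $j\le N$, set the mean of $W_j\cdot e'_T$ to $-\Theta/\lambda$ if $T_j=1$, and to $-1/\lambda^2$ otherwise. For $j=N+1$, set it to $1/\lambda^2$.
3. Move the mean of $A_j$ along $(-1,1)$, so that $(A_{j2}-A_{j1})/\sqrt2$ has mean $\sqrt n/\lambda$ for $j\le N$, and $-\sqrt n$ for $j=N+1$.

The first change costs at most $Gt^2/2=km+O(1)$. The other two involve a number of coordinates independent of $m$, and cost $O(n)=o(m)$ in probability.

*The errors.* Let $x$ be either a fresh input or a uniformly chosen example. Probabilities now include the initialisation, the sample and the noise of the network. Write $w_{ji}$ for the new mean of $W_j\cdot e_i$, and $\xi_j$ for the standard normal noise in $W_j\cdot x$.

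The nodes $j>N+1$ contribute to $(F_2-F_1)/\sqrt2$ a term of second moment at most $2$. Therefore, by homogeneity of $\phi$,
$$\frac{\lambda(F_2-F_1)}{\sqrt2}=\sum_{j\le N}T_j\,\phi(w_{ji}+\xi_j-\Theta)-1+o(1)\tag{11}$$
in probability, as $\lambda\to0$ and $n\to\infty$.

The variables $\tilde w_j\cdot e_i+\xi_j$ are $\mathcal N(0,2)$. All $N$ of them lie below $\Theta$, except with probability at most $Ne^{-\Theta^2/4}\le e^{-\eta^2t^2}$. In a served group, the selected node has $w_{ji}-\Theta\ge2\eta t$. So its activation is at least $2$, except with probability at most $\Phi(2-2\eta t)$. Outside these two events, the main term of (11) is at least $1$ if the group is served and $T_{j(i)}=1$, and it equals $-1$ otherwise.

Thus, up to an arbitrarily small probability, the network agrees with the rule that errs exactly when $i$ is served and $T_{j(i)}=1$. This rule has empirical error at most $u+G/m$. Its true error is $v$ times the fraction of served groups. Markov's inequality, applied to the two disagreement rates and to the fraction of unserved groups, completes the proof. ∎
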